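# A SHORT PROOF OF TWO-STAGE ATTENTION-LOGIT GROWTH IN MUON TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Persistent rank-one gradient errors can make the attention logits of a Muon-trained model grow without harming its limiting loss. Ruan et al. proved this for a retrieval task: the maximum logits at low and high precision overlap early and separate quadratically later. We give a shorter, self-contained proof of their full theorem. First, we regard the loss as a function of the table of attention logits, whose symmetries determine the gradient up to a scalar. Second, we show that the two training runs are orbits of one smooth map, started at a distance equal to the squared error magnitude. Early overlap then follows from Lipschitz dependence on the initial point. Finally, the only numerical fact we use about the Newton–Schulz coefficients is the sign of one discriminant. The argument also identifies the leading constant in the logarithmic growth of the high-precision logit.

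## 1 INTRODUCTION

Muon [1] updates a weight matrix by applying a polynomial to the singular values of its normalized gradient. Models trained with it can develop very large attention logits [2]. Ruan et al. [3] trace the excess growth to nearly rank-one gradient errors in low-precision FlashAttention. Their main theorem treats a retrieval task in which every gradient carries a fixed rank-one error of magnitude $\Gamma$. It states that the loss still converges to its infimum, while the gap between the low- and high-precision maximum logits is $O(\Gamma^2)$ early on and eventually grows quadratically in the step count.

The proof in [3], the only one we know, passes through three propositions and four lemmas. It averages per-example matrix gradients, bounds the Newton–Schulz polynomial numerically on invariant intervals, and propagates a perturbation through seven auxiliary constants. This suggests three questions:

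1. *Can the population gradient be found without computing per-example matrix gradients?*
2. *Can early overlap be proved without a term-by-term perturbation analysis?*
3. *Which properties of the Newton–Schulz polynomial does the theorem need?*

For the first question, we note that the loss depends on the weights only through an $M\times M$ table of logits. Along training, symmetry forces its gradient with respect to this table to be a multiple of the centering matrix. One application of the chain rule gives the weight gradients.

For the second question, we divide the accumulated error by $\Gamma$ and treat $\Gamma^2$ as a state variable. The two runs then obey the same recursion, and their initial states are $\Gamma^2$ apart. One Lipschitz constant controls both the trajectories and the logit increments.

For the third question, it suffices that the five-step polynomial has the form $t\,p(t^2)$ with $p$ positive. We need no numerical bound on its values or its derivative.

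In summary, we keep the two-coordinate reduction of [3] and simplify both its derivation and its analysis. The complete proof consists of one proposition and three short deductions, and it uses only calculus and linear algebra.

## 2 PRELIMINARIES

**The retrieval task** of [3] has context embeddings $c_1,\dots,c_M\in\mathbb R^d$, query embeddings $z_1,\dots,z_M\in\mathbb R^d$, and context length $T$, where $M,T\ge2$. A prompt consists of a query $z_y$, with $y$ uniform on $[M]$, and a context $x_1,\dots,x_T$. The context is drawn i.i.d. uniformly from $\{c_1,\dots,c_M\}$ and conditioned to contain $c_y$.

**The attention model** has trainable matrices $W_Q,W_K\in\mathbb R^{d_h\times d}$ and a fixed value matrix $W$. Position $j\in[T]$ receives the logit $L_j=(W_Qz_y)^\top W_Kx_j$ and the softmax weight $P_j\propto e^{\tau L_j}$, where $\tau=d_h^{-1/2}$. With $o=\sum_jP_jWx_j$, $f_i=Wc_i$, and $\lambda>0$, the population loss and its infimum are

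$$\mathcal L(W_Q,W_K)=\mathbb E\left[-\log\frac{e^{\lambda f_y^\top o}}{\sum_{i=1}^Me^{\lambda f_i^\top o}}\right],\qquad \mathcal L^\star=\inf_{W_Q,W_K}\mathcal L(W_Q,W_K).$$

The maximum logit $\mathrm{Logit}_{\max}$ is the largest $L_j$ over prompts and positions.

**Muon** is run with a constant step size $\eta>0$ and without momentum or weight decay. For a fixed $\varepsilon_{\rm NS}>0$, the matrix $\mathrm{NS5}(G)$ is obtained from $X=G/(\|G\|_F+\varepsilon_{\rm NS})$ by five iterations of

$$X\mapsto\omega_0X+\omega_1(XX^\top)X+\omega_2(XX^\top)^2X,\qquad(\omega_0,\omega_1,\omega_2)=(3.4445,-4.7750,2.0315).$$

We write $\psi(t)=\omega_0t+\omega_1t^3+\omega_2t^5$ and $\psi_5=\psi^{\circ5}$. For $A\in\{Q,K\}$, the update is

$$W_{A,n+1}=W_{A,n}-\eta\,\mathrm{NS5}\big(\nabla_{W_A}\mathcal L(W_{Q,n},W_{K,n})-\gamma E_A\big),\tag{1}$$

where $E_A$ is the error direction. The high-precision run (superscript hi) has $\gamma=0$, and the low-precision run (superscript lo) has $\gamma=\Gamma>0$. Related work is discussed in Appendix A.

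## 3 THEORETICAL ANALYSIS OF TWO-STAGE LOGIT GROWTH

We work under the three assumptions of [3], without change.

**Assumption 1** (Concentrated token embeddings). *There are a unit vector $\bar x$ and scalars $\sigma_{\rm com},\sigma_{\rm type}>0$ with $c_i=\sigma_{\rm com}\bar x+\sigma_{\rm type}e_{c,i}$ and $z_i=\sigma_{\rm com}\bar x+\sigma_{\rm type}e_{z,i}$. All $e_{c,i}$ and $e_{z,i}$ are orthogonal to $\bar x$, and $W\bar x=0$. Each of the families $(e_{c,i})$, $(e_{z,i})$, and $(f_i)$ has Gram matrix $H=I_M-\mathbf 1\mathbf 1^\top/M$.*

The centering matrix $H$ is an orthogonal projector of rank $M-1$ with $H\mathbf 1=0$.

**Assumption 2** (Task-aligned initialization). *Both runs start at $W_{A,0}=u_0\Phi_A$ with $u_0>0$. Here $\Phi_Q^\top\Phi_Q=\sum_ie_{z,i}e_{z,i}^\top$, $\Phi_K^\top\Phi_K=\sum_ie_{c,i}e_{c,i}^\top$, and $\Phi_Qe_{z,i}=\Phi_Ke_{c,i}$ for every $i$.*

Thus training begins with each query matched to its context type.

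**Assumption 3** (Persistent rank-one error). *The error directions are $E_Q=\hat k\bar x^\top$ and $E_K=\hat q\bar x^\top$. The unit vectors $\hat k,\hat q$ satisfy $\Phi_Q^\top\hat k=\Phi_K^\top\hat q=0$ and $\chi=\hat k^\top\hat q>0$.*

Let $\mathcal L_n$ be the loss at step $n$, and set

$$\Delta_n=\mathrm{Logit}^{\rm lo}_{\max,n}-\mathrm{Logit}^{\rm hi}_{\max,n},\qquad\kappa_{\rm com}=\sigma_{\rm com}^2\chi,\qquad\kappa_\Gamma=\psi_5\Big(\frac{\Gamma}{\Gamma+\varepsilon_{\rm NS}}\Big).$$

We also use the same early window as [3, Eq. (15)]. Put $\mathcal G(u)=\|\nabla_{W_Q}\mathcal L(u\Phi_Q,u\Phi_K)\|_F$ and $\mathcal G_0=\mathcal G(u_0)$. For a level $\mathcal G_{\rm E}\in(0,\mathcal G_0)$, define

$$u_{\rm E}=\inf\{u>u_0:\mathcal G(u)\le\mathcal G_{\rm E}\},\quad T_{\rm E}=\frac{u_{\rm E}-u_0}{1.203},\quad\eta_{\rm E}=\frac{T_{\rm E}}2,\quad N_{\rm E}=\Big\lceil\frac{T_{\rm E}}\eta\Big\rceil-1.$$

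**Theorem 1** (Ruan et al. [3]). *Suppose that Assumptions 1–3 are satisfied.*

*(i) **Convergence to $\mathcal L^\star$.** In both runs, $\mathcal L_n$ decreases to $\mathcal L^\star$.*

*(ii) **Early logit overlap.** Let $\mathcal G_{\rm E}\in(0,\mathcal G_0)$. Then $0<\eta_{\rm E}<\infty$, and there is $C_{\rm E}>0$ such that, for all $0<\eta\le\eta_{\rm E}$ and all $\Gamma>0$, we have $N_{\rm E}\ge1$ and*

$$|\Delta_{n+1}-\Delta_n|\le C_{\rm E}\Gamma^2\eta\qquad(0\le n<N_{\rm E}),$$

$$|\Delta_n|\le C_{\rm E}\Gamma^2\eta n,\qquad\frac{|\Delta_n|}{\mathrm{Logit}^{\rm hi}_{\max,n}}\le\frac{C_{\rm E}\Gamma^2\eta n}{(u_0+\eta n)^2}\qquad(0\le n\le N_{\rm E}).$$

*(iii) **Late logit separation.** For fixed $\eta,\Gamma>0$ and $n\to\infty$, we have $\mathrm{Logit}^{\rm hi}_{\max,n}=O(\log n)$ and*

$$\Delta_n=\kappa_{\rm com}\kappa_\Gamma^2(\eta n)^2+o((\eta n)^2),\qquad\Delta_{n+1}-\Delta_n=2\kappa_{\rm com}\kappa_\Gamma^2\eta^2n+o(\eta^2n).$$

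*These two quantities are $\Theta(n^2)$ and $\Theta(n)$, respectively.*

Appendices B and C contain the proof, and Table 1 compares it with the original. We prove (ii) on every bounded range of $\eta n$, so the number $1.203$ plays no role beyond matching the window of [3]. The argument also applies unchanged to any fixed number of Newton–Schulz iterations.

Table 1: Ingredients of the proof in [3] and their replacements.

| Purpose | Proof in [3] | This proof |
|---|---|---|
| Matrix gradient | Per-example gradients whose mixed terms cancel on average (Lemma 2) | The gradient in the logit table is a multiple of $H$ |
| Sign and decay of the gradient | Differentiation through both softmax layers (Lemma 3) | One fractional-linear function is monotone |
| Newton–Schulz map | Critical points, invariant intervals, and the bounds $2/3$, $1.203$, $882$ (Lemma 4) | Positivity alone |
| Early overlap | Gradient floor, perturbation lemma, and seven constants (Lemma 1, Proposition 4) | Two orbits of one Lipschitz map |
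| Logarithmic growth | Recursions for the margin and its exponential | Steps above a threshold have length $O(1/n)$ |

Part (iii) bounds the late relative gap from below. A few more lines, given in Appendix D, determine its exact asymptotics.

**Corollary 1** (Exact late-stage rate). *In the setting of Theorem 1(iii),*

$$\mathrm{Logit}^{\rm hi}_{\max,n}\sim\frac{1-1/M}{\tau}\log n,\qquad\frac{\Delta_n}{\mathrm{Logit}^{\rm hi}_{\max,n}}\sim\frac{\tau\kappa_{\rm com}\kappa_\Gamma^2}{1-1/M}\cdot\frac{(\eta n)^2}{\log n}.$$

## 4 CONCLUSION

Two-stage logit growth in the retrieval model follows from the symmetry of the loss and from the smoothness and positivity of the Newton–Schulz map. Early on, the two runs are nearby orbits of one recursion. Later, the task gradient vanishes and the error accumulates at an asymptotically constant speed. One limitation is that we obtain $C_{\rm E}$ by compactness. This is all the theorem asserts, but the longer calculation in [3] gives a more explicit constant.

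## A RELATED WORK

**Low-precision attention** can produce structured errors that accumulate during training. Qiu and Yao [4] and Xie et al. [5] connect such errors to training collapse. The closest work is that of Ruan et al. [3], to whom the model, Theorem 1, and the scalar recurrences (3) are due. We also retain their lower bound on the loss, their computation of NS5 on two orthogonal directions, their argument that the task coordinate diverges, and their late-stage averaging of the error increments.

**Symmetry reductions** rest on the classical fact that an invariant function has a symmetric gradient at a symmetric point [6]. Musat et al. [7] and Li et al. [8] use data symmetries to obtain low-dimensional training dynamics for attention models. The proof in [3] likewise uses exchangeability of the types and shift invariance of the softmax, after differentiating each example. We apply these two symmetries directly to the population loss as a function of the logit table.

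**Finite Newton–Schulz iterations** are analyzed through the positive ratio $\psi_5(t)/t$ by Peng et al. [9] and by Li and Tan [10]. The discriminant argument for positivity appears in [3]. Wu et al. [11] use the fact that the stabilized update is nearly linear for small gradients, which also underlies the logarithmic rate here.

**Dependence on parameters** in a differential equation is commonly reduced to dependence on initial values by adjoining the parameter to the state. This device and the Lipschitz stability of Euler's method are textbook material [12]. Our contribution is to choose coordinates in which they apply with parameter $\Gamma^2$, so that a first-order estimate gives the second-order bound in Theorem 1(ii).

## B PROOF OF THEOREM 1

### B.1 Notation

Write $r=M-1$, $\kappa=\tau\sigma_{\rm type}^2$, and $\rho=(1-1/M)\sigma_{\rm type}^2$. We omit the precision superscript in statements that hold for both runs.

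Since $\omega_1^2<24<4\omega_0\omega_2$, the quadratic $\omega_0+\omega_1s+\omega_2s^2$ is positive. Hence $\psi(t)$ is $t$ times a positive even polynomial. Composition preserves this form, so

$$\psi_5(t)=t\,p(t^2)\quad\text{for a polynomial }p\text{ that is positive on }[0,\infty).\tag{2}$$

Let $U=\max_{[0,1]}\psi_5$.

### B.2 Proof of Theorem 1(i)

*Proof.* We first pass to scalar dynamics and then show that the task coordinate diverges.

**Step 1. Reduce to two coordinates.** All three parts of the theorem rest on the following proposition, which is proved in Appendix C.

**Proposition 1** (Scalar reduction). *There is a smooth function $\varphi$ on $[0,1]$, with $\varphi'>0$ on $[0,1]$ and $\mathcal L^\star\ge\varphi(0)$, that has the following property. For $u>0$ and $\theta\ge0$, put*

$$g(u)=\frac\kappa r\,u\,e^{-\kappa u^2}\varphi'(e^{-\kappa u^2}),\qquad D(u,\theta)=\sqrt{r\,g(u)^2+\theta}+\varepsilon_{\rm NS}.$$

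*Then $\mathcal G=\sqrt r\,g$. In each run $W_{A,n}=u_n\Phi_A+a_nE_A$, where $a_0=0$ and*

$$u_{n+1}=u_n+\eta\,\psi_5\Big(\frac{g(u_n)}{D(u_n,\gamma^2)}\Big),\qquad a_{n+1}=a_n+\eta\,\psi_5\Big(\frac{\gamma}{D(u_n,\gamma^2)}\Big).\tag{3}$$

*The loss and the maximum logit are*

$$\mathcal L_n=\varphi(e^{-\kappa u_n^2}),\qquad\mathrm{Logit}_{\max,n}=\rho u_n^2+\kappa_{\rm com}a_n^2.\tag{4}$$

In particular, $g$ is smooth and positive on $(0,\infty)$ and tends to zero at infinity. Both arguments of $\psi_5$ in (3) lie in $[0,1]$, so both increments lie in $[0,\eta U]$. Also $a_n^{\rm hi}=0$ for all $n$.

**Step 2. Show that the task coordinate diverges.** By (2) and (3), $u_{n+1}-u_n$ is a continuous, strictly positive function of $u_n$. Thus $u_n$ increases and cannot have a finite limit. By (4), $\mathcal L_n$ decreases to $\varphi(0)$. Since $\mathcal L_n\ge\mathcal L^\star\ge\varphi(0)$, this limit is $\mathcal L^\star$. □

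### B.3 Proof of Theorem 1(ii)

*Proof.* Fix any $S>0$. We prove the three bounds up to any step $N\ge1$ with $\eta N\le S$, and then specialize to $N_{\rm E}$. Constants may depend on $S$ and the model, but not on $\eta$, $\Gamma$, or $N$.

For $n\le N$, we have $u_n\in I=[u_0,u_0+US]$ and $a_n\in[0,US]$. The main claim is

$$|\Delta_{n+1}-\Delta_n|\le C\Gamma^2\eta\qquad(0\le n<N).\tag{5}$$

For $\Gamma>1$ this is immediate: $u_n$ and $a_n$ are bounded and move by at most $\eta U$, so each maximum logit moves by $O(\eta)$. Steps 1 and 2 treat $\Gamma\le1$.

**Step 1. Write both runs as orbits of one map.** For $w=(u,\alpha,\theta)$ and $D=D(u,\theta)$, define

$$v(w)=\Big(\psi_5\big(g(u)/D\big),\ \frac{p(\theta/D^2)}{D},\ 0\Big),\qquad\Lambda(w)=\rho u^2+\kappa_{\rm com}\theta\alpha^2.$$

Neither function involves $\gamma$. Consider the orbit

$$w_{n+1}=w_n+\eta\,v(w_n),\qquad w_0=(u_0,0,\gamma^2).$$

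By (2), $\psi_5(\gamma/D)=\gamma\,p(\gamma^2/D^2)/D$. Comparison with (3) therefore gives $w_n=(u_n,\alpha_n,\gamma^2)$ with $a_n=\gamma\alpha_n$. Consequently,

$$\mathrm{Logit}_{\max,n}=\Lambda(w_n),\qquad\|w_0^{\rm lo}-w_0^{\rm hi}\|=\Gamma^2.$$

**Step 2. Compare the orbits.** The second component of $v$ is positive and does not depend on $\alpha$. Let $V$ be its maximum over $(u,\theta)\in I\times[0,1]$. Up to step $N$, both orbits stay in the box $\mathcal B=I\times[0,VS]\times[0,1]$.

The field $v$ is smooth near $\mathcal B$, because $g>0$ keeps the quantity under the square root positive. Since $\Lambda$ is a polynomial, the difference quotient

$$R_\eta(w)=\frac{\Lambda(w+\eta v(w))-\Lambda(w)}{\eta}$$

is a polynomial in $\eta$, $w$, and $v(w)$. As $\mathcal B$ is compact and convex, $v$ and all $R_\eta$ with $0<\eta\le S$ share a Lipschitz constant $\ell$ on $\mathcal B$. Each step multiplies the distance between the orbits by at most $1+\ell\eta$. Hence, for $n<N$,

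$$|\Delta_{n+1}-\Delta_n|=\eta\,\big|R_\eta(w_n^{\rm lo})-R_\eta(w_n^{\rm hi})\big|\le\eta\,\ell\,(1+\ell\eta)^n\,\Gamma^2\le\ell e^{\ell S}\,\Gamma^2\eta.$$

This proves (5).

**Step 3. Sum and normalize.** Since $\Delta_0=0$, summing (5) gives $|\Delta_n|\le C\Gamma^2\eta n$ for $n\le N$. The relative bound follows, with a larger constant, from

$$\mathrm{Logit}^{\rm hi}_{\max,n}\ge\rho u_0^2\ge\frac{\rho u_0^2}{(u_0+S)^2}\,(u_0+\eta n)^2.$$

Finally, $\mathcal G$ is continuous, exceeds $\mathcal G_{\rm E}$ at $u_0$, and tends to zero. Thus $0<T_{\rm E}<\infty$. For $\eta\le\eta_{\rm E}$ we have $N_{\rm E}\ge1$ and $\eta N_{\rm E}\le T_{\rm E}$, so we may take $S=T_{\rm E}$ and $N=N_{\rm E}$. □

### B.4 Proof of Theorem 1(iii)

*Proof.* Fix $\eta,\Gamma>0$. We estimate the two terms of the maximum logit in (4) in turn.

**Step 1. Bound the task term.** The functions $p$ and $\varphi'$ are bounded on $[0,1]$, the function $ue^{-\kappa u^2/2}$ is bounded, and $D\ge\varepsilon_{\rm NS}$. So (2) and (3) give a constant $B$ such that, in both runs,

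$$0<u_{k+1}-u_k\le Be^{-\kappa u_k^2/2}\qquad(k\ge0).\tag{6}$$

Given $n\ge1$, set $h=u_0+\sqrt{2\log n/\kappa}$. A step that crosses the level $h$ has length at most $B$, and every later step has length at most $B/n$. Hence $u_n\le h+2B$. It follows that

$$u_n^2=O(\log n),\qquad0<u_{n+1}^2-u_n^2\le B(u_{n+1}+u_n)=o(n).$$

In particular, $\mathrm{Logit}^{\rm hi}_{\max,n}=\rho(u_n^{\rm hi})^2=O(\log n)$.

**Step 2. Evaluate the error term.** In the low-precision run, $u_n\to\infty$ gives $g(u_n)\to0$, so $a_{n+1}-a_n\to\eta\kappa_\Gamma$ by (3). Averaging the increments gives $a_n/n\to\eta\kappa_\Gamma$. Therefore

$$\frac{a_n^2}{n^2}\to\eta^2\kappa_\Gamma^2,\qquad\frac{a_{n+1}^2-a_n^2}{n}=(a_{n+1}-a_n)\,\frac{a_{n+1}+a_n}{n}\to2\eta^2\kappa_\Gamma^2.$$

Substituting Steps 1 and 2 into (4) proves both expansions. Their leading coefficients are positive by (2) and $\chi>0$. □

## C PROOF OF THE SUPPORTING PROPOSITION

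*Proof of Proposition 1.* We compute the loss and its gradient in terms of the logit table, pull the gradient back to the weights, and apply NS5.

**Step 1. Express the loss through the logit table.** Let $L\in\mathbb R^{M\times M}$ have entries $L_{yi}=(W_Qz_y)^\top W_Kc_i$. Consider a prompt with query $z_y$ and $\nu_i$ copies of $c_i$, so that $\nu_y\ge1$. The attention masses of the types form a probability vector $\pi$ with $\pi_i\propto\nu_ie^{\tau L_{yi}}$. Since $o=\sum_i\pi_if_i$, we have $f_i^\top o=\pi_i-1/M$. Thus $\mathcal L=J(L)$, where

$$J(L)=\mathbb E\log\Big(1+\sum_{i\ne y}e^{\lambda(\pi_i-\pi_y)}\Big).\tag{7}$$

The expectation is a finite sum, so $J$ is smooth on all of $\mathbb R^{M\times M}$.

Suppose that $L=sH+s'\mathbf 1\mathbf 1^\top$ with $s>0$, and put $t=e^{-\tau s}$. For $i\ne y$,

$$\pi_i-\pi_y=\frac{\nu_it-\nu_y}{\nu_y+(T-\nu_y)t},\qquad\frac{d}{dt}(\pi_i-\pi_y)=\frac{\nu_y(\nu_i+T-\nu_y)}{(\nu_y+(T-\nu_y)t)^2}.$$

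The denominators are at least $1$ for $t\in[0,1]$. Substitution into (7) therefore gives $J(L)=\varphi(t)$ for a smooth function $\varphi$ on $[0,1]$. The displayed derivative is nonnegative, and it is positive when $\nu_y<T$. This event has positive probability because $M,T\ge2$, so $\varphi'>0$ on $[0,1]$. At $t=0$, each $\pi_i-\pi_y$ takes its least possible value $-1$. Hence $J\ge\varphi(0)$ everywhere, and $\mathcal L^\star\ge\varphi(0)$.

**Step 2. Determine the table gradient by symmetry.** Relabeling the types permutes the rows and columns of a table simultaneously. This preserves $J$ and fixes $L=sH+s'\mathbf 1\mathbf 1^\top$, so it also fixes $\nabla J(L)$. Thus $\nabla J(L)$ has equal diagonal entries and equal off-diagonal entries. Adding a constant to a row of a table also preserves $J$, so each row of $\nabla J(L)$ sums to zero.

It follows that $\nabla J(L)$ is a multiple of $H$. Differentiating in $s$ gives $\langle\nabla J(L),H\rangle=-\tau t\varphi'(t)$, and $\|H\|_F^2=r$. Therefore

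$$\nabla J(L)=-\beta H,\qquad\beta=\frac\tau r\,t\,\varphi'(t).\tag{8}$$

**Step 3. Pull back to the weights.** Let $X_Q,X_K,Y_Q,Y_K$ be the $d\times M$ matrices with columns $z_i$, $c_i$, $e_{z,i}$, $e_{c,i}$, respectively. From $Y_A^\top Y_A=H$ we get $Y_A\mathbf 1=0$, and so $Y_AH=Y_A$ and $X_AH=\sigma_{\rm type}Y_A$. Hence $\Phi_A^\top\Phi_A=Y_AY_A^\top$ is idempotent with trace $r$. This means that $\Phi_A$ has exactly $r$ nonzero singular values, all equal to one.

Put $\Omega=\Phi_QY_Q=\Phi_KY_K$. The assumptions give

$$\Phi_A=\Phi_A\Phi_A^\top\Phi_A=\Omega Y_A^\top,\qquad\Phi_A\bar x=0,\qquad\Omega^\top\Omega=H,\qquad\Omega^\top\hat k=\Omega^\top\hat q=0.$$

Now let $W_A=u\Phi_A+aE_A$ with $u>0$. Then $W_AY_A=u\Omega$, $W_Q\bar x=a\hat k$, and $W_K\bar x=a\hat q$, so

$$L=(W_QX_Q)^\top W_KX_K=\sigma_{\rm type}^2u^2H+\kappa_{\rm com}a^2\mathbf 1\mathbf 1^\top.$$

This table has the form treated above, with $t=e^{-\kappa u^2}$. Its largest entries are the diagonal ones, and every prompt attains one of them. This gives the two formulas in (4) at this state. By the chain rule, (8), and $H=HH^\top$,

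$$\nabla_{W_Q}\mathcal L=W_KX_K\nabla J(L)^\top X_Q^\top=-\beta\,W_K(X_KH)(X_QH)^\top=-\beta\sigma_{\rm type}^2u\,\Omega Y_Q^\top=-g(u)\Phi_Q.$$

Exchanging $Q$ and $K$ gives $\nabla_{W_K}\mathcal L=-g(u)\Phi_K$. In particular, $\mathcal G=\sqrt r\,g$.

**Step 4. Apply NS5.** All nonzero singular values of $\Phi_A$ and $E_A$ equal one, and $\Phi_AE_A^\top=0$ and $\Phi_A^\top E_A=0$. So $b\Phi_A+b'E_A$ has Frobenius norm $\sqrt{rb^2+b'^2}$, and one Newton–Schulz iteration maps it to $\psi(b)\Phi_A+\psi(b')E_A$. With $D=D(u,\gamma^2)$, oddness of $\psi_5$ gives

$$-\mathrm{NS5}\big(-g(u)\Phi_A-\gamma E_A\big)=\psi_5\big(g(u)/D\big)\Phi_A+\psi_5(\gamma/D)E_A.$$

Thus the update (1) preserves the form $W_A=u\Phi_A+aE_A$ with $u>0$, and it acts on $(u,a)$ by (3). Induction from $(u_0,0)$ completes the proof. □

## D PROOF OF COROLLARY 1

*Proof.* We bound the high-precision task coordinate from both sides.

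**Step 1. Sharpen the upper bound.** For any $\delta\in(0,1)$, inequality (6) holds with exponent $-\delta\kappa u_k^2$ and a different constant $B$. The same threshold argument gives $u_n\le\sqrt{\log n/(\delta\kappa)}+O(1)$. Letting $\delta\uparrow1$ yields $\limsup_n\kappa u_n^2/\log n\le1$.

**Step 2. Match it from below.** The functions $p$ and $\varphi'$ have positive minima on $[0,1]$, the function $D(\cdot,0)$ is bounded, and $u_k\ge u_0$. Hence $u_{k+1}-u_k\ge ce^{-\kappa u_k^2}$ for some $c>0$. Summing over $k<n$ and using monotonicity gives $u_n\ge cn\,e^{-\kappa u_n^2}$. Since $u_n=O(\sqrt{\log n})$,

$$\kappa u_n^2\ge\log n+\log(c/u_n)=(1-o(1))\log n.$$

Thus $\mathrm{Logit}^{\rm hi}_{\max,n}=\rho u_n^2\sim(\rho/\kappa)\log n$, where $\rho/\kappa=(1-1/M)/\tau$. The formula for the ratio follows from Theorem 1(iii). □
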